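# Periodic Momentum Has a Better Worst-Case Exponent Than Every Linear Time-Invariant Method under Relative Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dimension-free worst-case rates for minimizing smooth strongly convex functions with condition ratio $\kappa$, when each gradient has an adversarial relative error of at most $\delta\in(0,1)$ and function values are unavailable. Frequency-domain reasoning suggests two values for the best exponent $p$ in the iteration count $\kappa^p$. Quadratic objectives suggest $\pi/(\pi+2\arccos\delta)$, and time-invariant loop shaping suggests $\pi/(\pi+\arccos\delta)$. We prove that, for every fixed $\delta$, the best exponent of a deterministic method lies strictly between the two. The upper bound comes from a linear method with periodic coefficients, whose exponent is smaller than that of every linear time-invariant method, whatever its memory. The exact exponent and the sizes of the two gaps are not determined.

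## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^D} f(x),$$
where $f$ is $m$-strongly convex and $L$-smooth, with minimizer $x_\star$ and condition ratio $\kappa=L/m$. At each iterate $y_k$, an algorithm receives only a vector $g_k$ with
$$\|g_k-\nabla f(y_k)\|\le\delta\,\|\nabla f(y_k)\|. \tag{1}$$
The error may depend on the whole history. We measure a linear rate $\rho$ by its time constant $1/(1-\rho)$.

The Gradient Method tolerates every $\delta<1$ and has a time constant of order $\kappa$ [1]. For $\delta=0$, momentum lowers this to $\sqrt\kappa$ [2, 3], but the resulting methods are sensitive to noise [4]. The Robust Momentum Method of Cyrus, Hu, Van Scoy and Lessard [5] interpolates between these extremes by moving a Nyquist plot away from the stability boundary. That work raises two questions. What is the best rate at a given noise level, and can it be reached by shaping a time-invariant loop?

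Acceleration was later shown to survive when $\delta=O(\kappa^{-1/2})$ [6, 7]. The best time constant we know of in the literature is $O(\sqrt\kappa+\delta^2\kappa)$ for $\delta$ bounded away from one [8, 9]. For fixed $\delta$, this is still linear in $\kappa$. Define
$$p_{\rm Q}=\frac{\pi}{\pi+2\arccos\delta},\qquad p_{\rm TI}=\frac{\pi}{\pi+\arccos\delta}.$$
Using quadratic objectives, Vasin and Gasnikov [10] proved a lower bound of order $\kappa^{p_{\rm Q}}$ for methods that stay in the span of their measurements. They left its sharpness open.

We improve both the upper and the lower exponent for every $\delta\in(0,1)$. Linear time-invariant methods cannot go below $p_{\rm TI}$, but a periodic linear method does. No deterministic method reaches $p_{\rm Q}$.

Several ingredients are classical. The convergence proof uses Zames–Falb multipliers [11], which were brought to optimization in [4], and inexact proximal steps in the spirit of [12]. Fractional-order loops with constant phase go back to Bode [13], and periodic feedback is known to improve gain margins of linear plants [14]. The lower bounds build on the chains of affine functions and the resisting oracle of Nemirovski and Yudin [15].

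**Notation.** The function class is $\mathcal F(m,L)$, and $f_\star=f(x_\star)$. We set $\gamma_\delta=\arccos(\delta)/\pi$, so that $p_{\rm TI}=1/(1+\gamma_\delta)$ and $p_{\rm Q}=1/(1+2\gamma_\delta)$. The backward difference is $\Delta$, and $\Delta^\gamma$ is the causal convolution with symbol $(1-e^{-\mathrm i\omega})^\gamma$. Coordinate projections are written $P_{\ge k}$, $P_{\le k}$, and so on. The sign $\lesssim$ hides constants that depend only on $\delta$ and on choices already fixed in terms of $\delta$.

## 2 Main result

### 2.1 Rates under relative noise

A deterministic method computes $y_{k+1}$ from $y_0,g_0,\dots,g_k$ and the parameters $m,L,\delta$. It *has rate* $\rho<1$ if
$$\|y_k-x_\star\|\le C\rho^k\|y_0-x_\star\|\qquad\text{for all }k\ge0,$$
for every dimension, every $f\in\mathcal F(m,L)$, every $y_0$, and all errors satisfying (1). The constant $C$ may depend on the method and on $m,L,\delta$, but on nothing else.

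A method is *linear* if $y_k=y_0-\sum_{j<k}G_{kj}g_j$ with scalars $G_{kj}$ fixed in advance. It is also *time-invariant* if $G_{kj}$ depends only on $k-j$. The constant-parameter methods of [1, 2, 3, 5], started at rest, are of this kind.

**Theorem 1.** *For every $\delta\in(0,1)$ there are exponents $p_->p_{\rm Q}$ and $p_+<p_{\rm TI}$ such that the following hold for all $\kappa\ge2$.*

1. *Some periodically restarted linear method has a rate $\rho$ with $1/(1-\rho)\lesssim\kappa^{p_+}$.*
2. *If a linear time-invariant method has rate $\rho$, then $1/(1-\rho)\gtrsim\kappa^{p_{\rm TI}}$.*
3. *If a deterministic method has rate $\rho$, then $1/(1-\rho)\gtrsim\kappa^{p_-}$.*

Item 1 is proved in Sections 2.3 and 3, and Items 2 and 3 in Section 4. The theorem has three consequences at every fixed noise level in $(0,1)$.

- Since $p_{\rm TI}<1$, the Gradient Method can be improved by a power of $\kappa$.
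- Restricting a linear method to be time-invariant costs a power of $\kappa$. For $\delta=0$ it costs no such factor.
- The lower bound of [10] is not sharp for $\mathcal F(m,L)$.

The gaps $p_{\rm TI}-p_+$ and $p_--p_{\rm Q}$ given by our proofs are small, and we do not estimate them. The method in Item 1 has long memory and is not proposed for practical use.

### 2.2 Periodic Momentum Method

**Inner loop.** Fix a small $\mu\in(0,1)$. Given a center $\hat y$ and a stepsize $\lambda>0$, let $\theta=\mu/(1+L\lambda)$, and let $\nu$ be the least integer with $(1-\theta)^{\nu-1}\le\mu\theta^2/9$. Put $y_1=z_1=\hat y$ and $g_1=0$, taking no measurement. For $l=2,\dots,\nu$, set
$$y_l=(1-\theta)z_{l-1}+\theta\hat y,\qquad z_l=y_l-\theta\lambda g_l,$$
where $g_l$ is measured at $y_l$. Let $T_0=0$ and $T_l=(1-\theta)^{\nu-l}$, and let $\mathsf E$ denote the average over $l$ with weights $t_l=T_l-T_{l-1}$. The loop returns $x=z_\nu$ and $\bar g=\mathsf Eg$.

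**Outer loop.** A *design* consists of unit lower triangular $N\times N$ matrices $W,X$ and a positive vector $a\in\mathbb R^N$. Define
$$F(j,i)=-W_{ji}/a_j\quad(i<j),\qquad \varrho_j=1+a_jF(j+1,j),\qquad c=W^{-1}a,$$
with $F(N+1,\cdot)=0$. For $\delta_0>0$, the design is *$(\delta_0,\varepsilon)$-admissible* if

- **(D1)** $F(j,i)$ is nonnegative and nonincreasing in $j$;
- **(D2)** $\|I-\delta_0W^{\mathsf T}X\|\le\varepsilon$, and $|1-\delta_0\varrho_j|\le\varepsilon$ for all $j$.

Condition (D1) implies $c>0$. Let $s=N/(L\sum_ja_jc_j)$. Starting from $x_0$, stage $j=1,\dots,N$ runs the inner loop with
$$\hat y_j=x_{j-1}-sa_j\sum_{i<j}X_{ji}c_i\bar g_i,\qquad \lambda_j=sa_jc_j,$$
and obtains $x_j$ and $\bar g_j$. The method then restarts from $\bar y=\sum_jc_j^2\,\mathsf E_jy\big/\sum_jc_j^2$, where $\mathsf E_j$ is the average in stage $j$.

All coefficients are fixed in advance, so the method is linear. Since $\sum_jL\lambda_j=N$, one period uses $O(N\log N)$ measurements for fixed $\mu$.

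### 2.3 Convergence rate proof

The inner loop behaves like a proximal step.

**Lemma 2.** *Let $u_l=\nabla f(y_l)$ and $\bar u=\mathsf Eu$. Then $x=\hat y-\lambda\bar g$ and $\mathsf E\|g-u\|^2\le(\delta^2+\mu)\,\mathsf E\|u\|^2$. Moreover, for every $z$,*
$$f(z)\ge f(x)+\langle\bar u,z-x\rangle+\Gamma,\qquad \Gamma=\lambda\,\mathsf E\big[\langle u-\bar u,g-\bar g\rangle-\tfrac\mu2\|g\|^2\big]. \tag{2}$$

*Proof.* For each $l$ we have $T_lz_l-T_{l-1}z_{l-1}=t_l(\hat y-\lambda g_l)$. Summing gives the formula for $x$, and also $y_\nu-\hat y=-\lambda\sum_{l<\nu}t_lg_l$. Since $t_\nu=\theta$ and $\|g_l\|\le2\|u_l\|$,
$$\|u_1\|\le\|u_\nu\|+L\|y_\nu-\hat y\|\le\tfrac3\theta\,(\mathsf E\|u\|^2)^{1/2}.$$
Hence $t_1\|u_1\|^2\le\mu\,\mathsf E\|u\|^2$. Together with (1), this gives the error bound.

Smoothness and convexity imply, for every $z'$,
$$f(z_l)\le f(z')+\langle u_l,z_l-z'\rangle+\tfrac L2\theta^2\lambda^2\|g_l\|^2.$$
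Take $z'=z_{l-1}$ with weight $T_{l-1}$ and $z'=z$ with weight $t_l$, and sum over $l$. Using $L\theta\lambda\le\mu$, we obtain
$$f(x)\le f(z)+\mathsf E\langle u,\hat y-\lambda g-z\rangle+\tfrac{\mu\lambda}2\,\mathsf E\|g\|^2,$$
which is (2). ∎

**Lemma 3.** *Suppose the design is $(\delta_0,\varepsilon)$-admissible with $\varepsilon<\sqrt{1-\delta^2}$. There are $\mu$ and $C$, depending only on $\delta,\delta_0,\varepsilon$, such that*
$$f(\bar y)-f_\star\le C\kappa\,\frac{\sum_ja_jc_j}{N\sum_jc_j^2}\,\big(f(x_0)-f_\star\big).$$

*Proof.* Write $f_j=f(x_j)$. Applying (2) at stage $j$ with $z=x_{j-1}$ gives
$$\Delta f_j\le\langle\bar u_j,\Delta x_j\rangle-\Gamma_j.$$
Next apply (2) at stage $i$ with $z=x_j$ and weight $F(j,i)-F(j+1,i)\ge0$. Summation by parts gives
$$\sum_{j>i}F(j,i)\big(\Delta f_j-\langle\bar u_i,\Delta x_j\rangle\big)\ge F(i+1,i)\,\Gamma_i.$$
Multiply the first inequality by $c_j/a_j$ and the second by $-c_i$, and sum over all stages. The coefficient of $\Delta f_j$ is $(Wc)_j/a_j=1$. Since $\Delta x_j=-sa_j(X(c\bar g))_j$,
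$$f_N-f_0\le-s\,\langle c\bar u,\,W^{\mathsf T}X(c\bar g)\rangle-\sum_j\frac{c_j\varrho_j}{a_j}\,\Gamma_j. \tag{3}$$

Equip sequences over one period with the inner product $\langle u,g\rangle_*=\sum_jc_j^2\,\mathsf E_j\langle u,g\rangle$. Such a sequence splits orthogonally into its stage means and its fluctuations within each stage. Let $\mathcal H$ act by $W^{\mathsf T}X$ on the scaled means $c\bar g$, and by $\varrho_j$ on the fluctuations in stage $j$. By (D2), $\|I-\delta_0\mathcal H\|_*\le\varepsilon$ and $\varrho_j\le2/\delta_0$. Lemma 2 bounds the angle between $u$ and $g$, so (3) yields
$$f_0-f_N\ge\frac{s}{\delta_0}\Big[\big(\sqrt{1-\delta^2-\mu}-\varepsilon\big)\|u\|_*\|g\|_*-\mu\|g\|_*^2\Big].$$
The norms $\|g\|_*$ and $\|u\|_*$ are comparable. Thus, for small $\mu$,
$$s\|u\|_*^2\le C'\big(f(x_0)-f_\star\big). \tag{4}$$
Finally, $\|\nabla f\|^2\ge2m(f-f_\star)$ and Jensen's inequality give $\|u\|_*^2\ge2m\,(f(\bar y)-f_\star)\sum_jc_j^2$. ∎

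The main work is the construction of good designs, which is carried out in Section 3.

**Proposition 4.** *For each $\delta\in(0,1)$ there are $\delta_0>0$, $\varepsilon<\sqrt{1-\delta^2}$, $\alpha>1+\gamma_\delta$, and an increasing geometric sequence of integers $N$, each of which has a $(\delta_0,\varepsilon)$-admissible design with*
$$N\sum_jc_j^2\Big/\sum_ja_jc_j\gtrsim N^\alpha.$$

**Proof of Theorem 1, Item 1.** By Lemma 3 and Proposition 4, some $N\lesssim\kappa^{1/\alpha}$ halves $f-f_\star$ in every period. By (4) and strong convexity, all iterates in a period are within a fixed multiple of $(f(x_0)-f_\star)^{1/2}$ of $x_\star$. The time constant is therefore $O(N\log N)$. Any $p_+\in(1/\alpha,\,p_{\rm TI})$ will do. ∎

## 3 Control design

In this section, operators act on sequences indexed by $\mathbb Z$. The parameter $\gamma$ ranges over a small compact neighborhood of $\gamma_\delta$ in $(0,\frac12)$, and all constants are uniform in $\gamma$. We use two known facts.

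**Proposition 5.**

1. (Arveson [16], Parrott [17].) *The operator-norm distance from a square matrix $T$ to the strictly upper triangular matrices is $\max_k\|P_{\ge k}TP_{\le k}\|$.*
2. (Hardy [18].) *Cesàro means of order $\gamma>0$ are bounded on $\ell^2$. Equivalently, $\|(1+x)^{-\gamma}\Delta^{-\gamma}g\|\lesssim\|g\|$ for $g$ supported on $x\ge0$.*

**Frequency-domain condition.** Put $W_0=\Delta^\gamma$, $\delta_0=\cos\pi\gamma$ and $\varepsilon_0=\sin\pi\gamma$. The operator $H=W_0^{-\mathsf T}W_0$ has symbol $e^{\mathrm i\gamma(\pi\operatorname{sgn}\omega-\omega)}$, so
$$\|I-\delta_0H\|\le\varepsilon_0. \tag{5}$$
This disk replaces the half-plane of [5]. The design $W=W_0$, $X=W_0^{-1}$, $a=\mathbf 1$ leads to the exponent $1/(1+\gamma)$.

Orthogonal conjugation preserves (5). We use a small periodic conjugation to lower the average of $a$, and then repeat it on many time scales.

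### 3.1 One modulation

For a large integer $n$, put $\Omega=2\pi/n$. We write $T=O_n(\eta)$ if the kernel of $T$ is a sum $T(j,i)=\sum_ke^{\mathrm ik\Omega j}\nu_k(j-i)$ over a bounded set of integers $k$, with
$$|\Delta^s\nu_k(t)|\le C_{s,q}\,\eta\,n^{-1-s}(1+|t|/n)^{-q}\qquad\text{for all }s,q\ge0.$$
The bound is required only for differences that stay within $t\ge1$ or within $t\le0$. Let $T^{\rm lo}$ and $T^{\rm up}$ be the parts of $T$ on these two ranges. The class is closed under taking these parts. It is also closed under products, as one sees by splitting the convolution sum at $0$ and $t$ and differencing each piece.

Fix a real $b\in C_c^\infty(-\frac14,0)$. Let $K_0$ be the Fourier multiplier $b(\omega/\Omega)$ followed by multiplication by $e^{\mathrm i\Omega j}$. Then $K=2\operatorname{Re}(K_0-K_0^{\mathsf T})$ is real and skew-symmetric. For small $\eta>0$, define
$$E=\eta[H,K]+\tfrac{\eta^2}2[[H,K],K],\qquad Z=W_0^{\mathsf T}EW_0^{-1}=\eta Z_1+\eta^2Z_2.$$
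The input and output frequencies of $K$, $E$ and $Z$ lie in a band $c_b\Omega\le|\omega|\le\Omega$ with $c_b>0$. Their symbols are smooth in $\omega/\Omega$, so $Z_1$ and $Z_2$ are $O_n(1)$.

Put $S=Z-\eta^2Z_1^{\rm up}Z_1^{\rm lo}$, $Y=S^{\rm up}$ and $R=\eta^{-1/10}$. Let $A$ be $S^{\rm lo}$ multiplied by a smooth cutoff in $t/(Rn)$ that equals one for $t\le Rn/2$ and zero for $t\ge Rn$. The part removed is $O_n(\eta^3)$, so
$$(I+Y)(I+A)=I+Z+B,\qquad A,Y=O_n(\eta),\quad B=O_n(\eta^3). \tag{6}$$

**Lemma 6.** *One can choose $b$ and $c_0>0$ so that, for all small $\eta$ and large $n$, the average of $A\mathbf 1$ over a period is at most $-c_0\eta^2$.*

*Proof.* Only the harmonic $k=0$ contributes to the average, and $Z_1$ has none. The average is therefore $\eta^2Q_n(b)+O(\eta^3)$, where $Q_n(b)$ is the average of $(Z_2-Z_1^{\rm up}Z_1^{\rm lo})^{\rm lo}\mathbf 1$.

The operator $K$ couples the frequencies $\Omega\xi<0$ and $\Omega(1+\xi)>0$, and their negatives. As $n\to\infty$, the values of the symbol of $H$ at the first two frequencies differ by $2\mathrm i\varepsilon_0$. Writing $x=|\xi|/(1+\xi)$, we find
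$$Z_1(j,i)=2\Omega\operatorname{Re}\big[e^{\mathrm i\Omega j}p_n(\Omega(j-i))\big],$$
where $p_n$ converges in the Schwartz space to
$$p(t)=\varphi_-(t)+\overline{\varphi_+(t)}\,e^{-\mathrm it},\qquad \varphi_\pm(t)=\frac{\mathrm i\varepsilon_0}{\pi}\int b(\xi)\,x^{\pm\gamma}e^{\mathrm i\xi t}\,d\xi.$$
Passing from Riemann sums to integrals shows that $Q_n(b)$ tends to
$$Q(b)=Q^{(2)}(b)-2\operatorname{Re}\int_{-\infty}^0\overline{p(s)}\,e^{-\mathrm is}\int_{-s}^\infty p(t)\,dt\,ds, \tag{7}$$
where $Q^{(2)}$ is the contribution of $Z_2$. The convergence is uniform in $\gamma$ and the limit is continuous in $\gamma$. It therefore suffices to find $b$ with $Q(b)<0$ at $\gamma=\gamma_\delta$.

Take a nonzero $\chi\ge0$ in $C_c^\infty(-\frac14,0)$ and a real number $\vartheta$, and set
$$b=\chi+\vartheta\chi_h,\qquad \chi_h(\xi)=h^\gamma\chi(\xi/h).$$
We let $h\to0$. The two bumps eventually act on disjoint frequencies, so $Z_2$ has no cross term. The zeroth harmonic that $\chi_h$ contributes to $Z_2$ has a symbol made of bounded multiples of shifts and reflections of $\chi_h^2$. Its kernel has $L^1$ norm $O(h^{2\gamma})$. Thus $Q^{(2)}(b)\to Q^{(2)}(\chi)$.

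Up to $o(1)$ in $L^1$, the bump $\chi_h$ contributes $h\varphi(ht)$ to $p$, where
$$\varphi(t)=\frac{\mathrm i\varepsilon_0}\pi\int\chi(\xi)|\xi|^{-\gamma}e^{\mathrm i\xi t}\,d\xi.$$
This contribution has supremum and total variation $O(h)$. The inner integral in (7) is bounded and has bounded variation in $s$. Integration by parts against $e^{-\mathrm is}$ therefore shows that $\chi_h$ has a vanishing effect through the outer factor of (7). Its effect through the inner integral follows from dominated convergence:
$$Q(b)\to Q(\chi)-2\vartheta J_1J_2.$$
Here, with $p_\chi$ the function $p$ for $b=\chi$,
$$J_1=\int_0^\infty\varphi=\frac{\varepsilon_0}\pi\int\chi\,|\xi|^{-1-\gamma}\,d\xi>0,$$
$$J_2=\int_{-\infty}^0\overline{p_\chi(s)}\,e^{-\mathrm is}\,ds=\frac{\varepsilon_0}\pi\int\chi\,\frac{x^{1-\gamma}-x^\gamma}{|\xi|}\,d\xi<0.$$
The last sign uses $x<1$ and $\gamma<\frac12$. Choose $\vartheta$ to make the limit negative, and then choose $h$ small. ∎

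### 3.2 Many modulations

Fix this $b$. Let $\Lambda=\lceil\eta^{-q_0}\rceil$, with $q_0$ a constant so large that $\Lambda^{-\gamma}$ and $\Lambda^{\gamma-1/2}$ are at most $\eta^3$. For $r\ge1$, set $n_\ell=\Lambda^{r+1-\ell}$. A subscript $\ell\in\{1,\dots,r\}$ denotes the operators above at scale $n_\ell$. Define
$$V_\ell=I+A_\ell,\qquad V=V_r\cdots V_1,\qquad W=VW_0,\qquad a=V\mathbf 1.$$
From now on $\eta$ is sufficiently small. Until the final choice of $\eta$, constants are independent of both $\eta$ and $r$.

**Lemma 7.** *The sequence $a$ is positive, (D1) holds, and $-W_{j+1,j}\,a_j/a_{j+1}=\gamma+O(\eta)$.*

*Proof.* Put $a^0=\mathbf 1$ and $a^\ell=V_\ell a^{\ell-1}$. We claim that
$$a^\ell=(1+O(\eta))\,a^{\ell-1},\qquad |\Delta^sa^\ell|\lesssim\eta\,n_\ell^{-s}a^\ell\quad(s=1,2). \tag{8}$$
By induction, $a^{\ell-1}$ varies by at most a factor of two over the reach $Rn_\ell$ of $A_\ell$. The product rule then gives $|\Delta^s(A_\ell a^{\ell-1})|\lesssim\eta n_\ell^{-s}a^{\ell-1}$ for $s=0,1,2$. The differences of $a^{\ell-1}$ itself are smaller by a factor $\Lambda^{-s}$. This proves (8). Since $W_{j+1,j}=-\gamma+\sum_\ell A_\ell(j+1,j)$, the last assertion of the lemma follows.

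Now fix a column, and shift indices so that it is column $0$. Let $z^0$ be that column of $W_0$, and put $z^\ell=V_\ell z^{\ell-1}$ and $y^\ell=z^\ell/a^\ell$. Since $y^r(j)\to0$, condition (D1) follows if $\Delta y^r(j)>0$ for every $j\ge2$. Fix such a $j$. Call level $\ell$ *coarse* if $j\le8Rn_\ell$, and *fine* otherwise.

*Coarse levels.* For sequences supported on $x\ge0$, define
$$[z]=\max_{-1\le s\le2}\ \max_{0\le x\le j}\ (1+x)^{1+\gamma+s}|\Delta^sz(x)|.$$
The binomial series gives $[z^0]\lesssim1$, and $\Delta z^0(x)\asymp x^{-2-\gamma}$ for $x\ge2$.

For $s=0,1,2$, sum by parts $s+1$ times in $\Delta^s(\nu_k*z)(x)$. The boundary terms are $O(\eta n_\ell^{-1-q})$ times values of $\Delta^{s-1-q}z$ near $x$, for $0\le q\le s$. The remaining sum is $O(\eta n_\ell^{-2-s}(1+x)^{1-\gamma}[z])$. Including the factors $e^{\mathrm ik\Omega x}$, we obtain
$$|\Delta^s(A_\ell z)(x)|\lesssim\eta R^3\,\frac{1+x}{n_\ell}\,(1+x)^{-1-\gamma-s}\,[z].$$
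Summing the case $s=0$ gives the case $s=-1$.

The ratios $j/n_\ell$ sum to $O(R)$ over the coarse levels. After the last of them, $[z^\ell-z^0]\lesssim\eta R^4$, which is small. By (8), the current sequence $y$ then satisfies
$$\Delta y>0,\qquad|\Delta^2y|\lesssim\Delta y/j\qquad\text{on }[\max(2,j/2),\,j].$$

*Fine levels.* Their reaches $Rn_\ell+2$ sum to less than $j/2$, so only the interval above matters. Suppose $y=y^{\ell-1}$ satisfies $\Delta y>0$ and $|\Delta^2y|\le C_1\Delta y/(Rn_\ell)$ on the part of it that is still needed. This holds at the first fine level. Then $\Delta y$ varies by a bounded factor over the reach of $A_\ell$. We have
$$y^\ell(x)=y(x)+\sum_t\varpi(x,t)\big(y(x-t)-y(x)\big),\qquad \varpi(x,t)=\frac{A_\ell(x,x-t)\,a^{\ell-1}(x-t)}{a^\ell(x)}.$$
By (8), $\sum_t|\Delta_x^s\varpi|\lesssim\eta n_\ell^{-s}$ for $s=0,1,2$. Consequently,
$$|\Delta(y^\ell-y)|\lesssim\eta R\,\Delta y,\qquad|\Delta^2(y^\ell-y)|\lesssim\eta R\,\Delta y/n_\ell.$$
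Thus $\Delta y^\ell>0$ and $|\Delta^2y^\ell|\lesssim\Delta y^\ell/n_\ell$. Since $\Lambda/R$ is large, the hypothesis holds at the next level with the same $C_1$. ∎

The next lemma shows that the errors of the different levels do not accumulate.

**Lemma 8.** *If $w$ is finitely supported in $j\le k$ and $v=W^{-1}w$, then*
$$\|P_{\ge k}(v-\delta_0w)\|\le\big(\varepsilon_0+O(\eta^3)\big)\|v\|.$$

*Proof.* Write $P=P_{\ge k}$, $w_0=V^{-1}w$ and $w_\ell=V_\ell w_{\ell-1}$, so that $w_r=w$. These sequences decay exponentially. Hence $v=W_0^{-1}w_0\in\ell^2$, because $\gamma<\frac12$.

The frequency bands of different levels are disjoint. Thus $K=\sum_\ell K_\ell$ is bounded uniformly in $r$, and
$$\tilde H:=H+\sum_\ell E_\ell=e^{-\eta K}He^{\eta K}+O(\eta^3).$$
By (5), it suffices to prove $\|P(\tilde Hv-w)\|\lesssim\eta^3\|v\|$.

The operators $W_0^{-\mathsf T}$ and $Y_\ell$ are upper triangular, and $PW_0^{-\mathsf T}w=Pw$. Applying (6) to $w_{\ell-1}$ and summing over $\ell$ therefore gives
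$$P(\tilde Hv-w)=PW_0^{-\mathsf T}\sum_\ell\big[Y_\ell Pw_\ell-B_\ell w_{\ell-1}-Z_\ell(w_{\ell-1}-w_0)\big]. \tag{9}$$

*Two norms.* With $x=j-k$, define
$$|z|_n=\|(1+n|\omega|)^{-1}\hat z\|,\qquad \|z\|_{(n)}=\|(1+x/n)Pz\|.$$
If $T=O_n(1)$, then
$$\|Tz\|\lesssim|z|_n,\qquad\|Tz\|_{(n)}\lesssim|z|_n+n^{-1}\|xPz\|. \tag{10}$$
To see this, write $z=(I+n\Delta)z'$ with $\|z'\|\lesssim|z|_n$. Schur's test bounds both $T(I+n\Delta)$ and $[x_+/n,\,T](I+n\Delta)$, which gives (10).

Also, $\sum_\ell n_\ell^{-2\gamma}(1+x/n_\ell)^{-2}\lesssim(1+x)^{-2\gamma}$ for $x\ge0$. Cauchy–Schwarz and the adjoint of Hardy's inequality give
$$\Big\|PW_0^{-\mathsf T}\sum_\ell z_\ell\Big\|^2\lesssim\sum_\ell n_\ell^{2\gamma}\|z_\ell\|_{(n_\ell)}^2. \tag{11}$$

*Sizes of the levels.* Put $\zeta_\ell=PA_\ell w_{\ell-1}$ for $\ell\le r$, and $\zeta_{r+1}=-Pw$ with $n_{r+1}=1$. Then $Pw_\ell=-\sum_{\ell'>\ell}\zeta_{\ell'}$. Define
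$$d_\ell=n_\ell^\gamma\|w_{\ell-1}-w_0\|,\qquad e_\ell=n_\ell^\gamma|w_{\ell-1}|_{n_\ell},\qquad t_\ell=n_\ell^\gamma\|\zeta_\ell\|_{(n_\ell)}.$$
Since $\sum_\ell(n_\ell|\omega|)^{2\gamma}(1+n_\ell|\omega|)^{-2}\lesssim1$, the numbers $e_\ell^0=n_\ell^\gamma|W_0v|_{n_\ell}$ have $\ell^2$ norm $O(\|v\|)$. By (10),
$$d_1=0,\qquad d_{\ell+1}\le\Lambda^{-\gamma}(d_\ell+C\eta e_\ell),\qquad e_\ell\le e_\ell^0+d_\ell.$$
Hence $\|d\|\lesssim\Lambda^{-\gamma}\|v\|$ and $\|e\|\lesssim\|v\|$. In addition, $t_{r+1}\le\|W_0v\|+d_{r+1}\lesssim\|v\|$. For $\ell\le r$, (10) gives
$$t_\ell\lesssim\eta(e_\ell+t_\ell^*),\qquad t_\ell^*=\sum_{\ell'\ge\ell}\Lambda^{-(1-\gamma)(\ell'-\ell)}t_{\ell'}.$$
Since $\|t^*\|\lesssim\|t\|<\infty$ and $\eta$ is small, $\|t\|\lesssim\|v\|$.

*The three terms of (9).* We have $|\zeta_{\ell'}|_n\lesssim n^{-1/2}\|\zeta_{\ell'}\|_1\lesssim(n_{\ell'}/n)^{1/2}\|\zeta_{\ell'}\|_{(n_{\ell'})}$. Thus (10) gives
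$$n_\ell^\gamma\|Y_\ell Pw_\ell\|_{(n_\ell)}\lesssim\sum_{\ell'>\ell}\Lambda^{-(1/2-\gamma)(\ell'-\ell)}t_{\ell'},\qquad n_\ell^\gamma\|B_\ell w_{\ell-1}\|_{(n_\ell)}\lesssim\eta^3(e_\ell+t_\ell^*).$$
By (11), the first two terms contribute $O(\eta^3\|v\|)$. The operators $W_0^{-\mathsf T}Z_\ell=E_\ell W_0^{-1}$ have orthogonal ranges and norms $O(n_\ell^\gamma)$. The third term therefore contributes $O(\|d\|)=O(\eta^3\|v\|)$. ∎

**Proof of Proposition 4.** Fix an integer $q$ with $q\gamma\ge3$ throughout our range of $\gamma$. Let $N=n_1^q$, and restrict $W$ and $a$ to $1,\dots,N$. Let $\varepsilon=\varepsilon_0+O(\eta^3)$ be the constant of Lemma 8. Taking $\gamma=\gamma_\delta-C\eta^3$ with $C$ large ensures $\varepsilon<\sqrt{1-\delta^2}$.

*Admissibility.* Condition (D1) is Lemma 7. Lemma 8 remains true after restriction, because $\varepsilon<1$ and the same tail of $v$ is deleted from both sides.

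Choose an orthogonal $U$ with $WU$ upper triangular. Its first $k$ columns span $W^{-1}\operatorname{range}P_{\le k}$. Lemma 8 therefore says that $\|P_{\ge k}(I-\delta_0W)UP_{\le k}\|\le\varepsilon$ for every $k$. By Proposition 5, there is a strictly upper triangular $J$ with
$$\|(I-\delta_0W)U-\delta_0JWU\|\le\varepsilon.$$
Then $X=(I+J)^{\mathsf T}$ satisfies the first part of (D2).

For the second part, $\varrho_N=1$ and $\varrho_j=1+\gamma+O(\eta)$ for $j<N$. It remains to note that $1-\delta_0<\varepsilon_0$ and $\delta_0(1+\gamma)-1<\gamma<\varepsilon_0$.

*Performance.* The sequence $a$ has period $n_1$. Its frequencies are $2\pi\sum_\ell k_\ell/n_\ell$ with $|k_\ell|\le2$, and such a frequency is zero modulo $2\pi$ only if every $k_\ell$ vanishes. The average of $a$ is therefore the product of the averages of the $V_\ell\mathbf 1$. By Lemma 6, it is at most $(1-c_0\eta^2)^r$.

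Next, $c=W_0^{-1}(\mathbf 1_{\ge1}+z)$, where $Vz=P_{\ge1}V\mathbf 1_{\le0}$. The reach of $V$ is at most $2Rn_1$, and $V^{\pm1}$ have norm at most $2^r$ on $\ell^1$ and $\ell^\infty$. Hence $\|z\|_1\le2\cdot4^rRn_1\le n_1^2=o(N^\gamma)$. The entries of $W_0^{-1}$ lie in $[0,1]$, and $(W_0^{-1}\mathbf 1_{\ge1})_j\asymp j^\gamma$. For large $r$, it follows that $\max_jc_j\lesssim N^\gamma$ and $\sum_jc_j^2\gtrsim N^{1+2\gamma}$. Therefore
$$\frac{N\sum_jc_j^2}{\sum_ja_jc_j}\gtrsim N^{1+\gamma}(1-c_0\eta^2)^{-r}\ge N^\alpha,\qquad \alpha=1+\gamma_\delta-C\eta^3+\frac{c_0\eta^2}{q\log\Lambda}.$$
Since $\log\Lambda=O(\log(1/\eta))$, a sufficiently small fixed $\eta$ gives $\alpha>1+\gamma_\delta$. ∎

## 4 Limits of robustness to gradient noise

The *surplus* of a vector $u$ relative to a subspace $\mathcal V$ is $\delta^2\|u\|^2-\operatorname{dist}(u,\mathcal V)^2$. When the surplus of a gradient is nonnegative, its projection onto $\mathcal V$ satisfies (1). Surpluses add over orthogonal blocks.

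A *copy of strength $s$* of a function $f$ is $sf(x/\sqrt s)$. It has the same curvature bounds as $f$, and its surpluses are multiplied by $s$. All runs below start at $y_0=0$. We may assume that $\kappa$ is large, and we may rescale $m$ and $L$ together.

**Lemma 9.** *Let $0<\beta<\frac12$, $\gamma=\frac12-\beta$ and $\Psi=\Delta^{-\beta}$. Let $w\ge0$ be finitely supported in $j\le k$, with $\sum_jw_j\le1$. The following hold with constants locally uniform in $\beta$.*

1. *If some $d$ consecutive entries of $w$ sum to at least $\mu$, then*
$$\sin^2(\pi\beta)\|\Psi w\|^2-\|P_{>k}\Psi w\|^2\gtrsim\mu^8d^{-2\gamma}.$$
2. *With $q(d)=\sum_{j>k-d}w_j$, we have $\|P_{>k}\Psi w\|^2\lesssim\sum_{d=1,2,4,\dots}q(d)^2d^{-2\gamma}$.*

*Proof.* Put $s=1-e^{-\mathrm i\omega}$, $\phi=|\arg s|\le\pi/2$ and $G=1/(1+ds)$. For $0\le h\le\cos\pi\beta$, let $T$ be the anticausal multiplier with symbol $\bar s^{-\beta}(\cos\pi\beta-h\bar G)$. Then $P_{>k}Tw=0$, so $\|P_{>k}\Psi w\|\le\|(\Psi-T)w\|$. Expand the square, and use $\cos2\beta\phi\ge\cos\pi\beta$ and $|G|\le1$. The left side of Item 1 is then at least
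$$\int_{-\pi}^\pi|s|^{-2\beta}|\hat w|^2\big(2h\sin(2\beta\phi)\,|\operatorname{Im}G|-h^2|G|^2\big)\,\frac{d\omega}{2\pi}.$$
Since $|\hat w|\le1$, the negative term is $O(h^2d^{-2\gamma})$.

The Fourier coefficients of $(1-d|\omega|)_+$ are nonnegative, and those of index at most $d$ are $\gtrsim1/d$. Hence $\int_{|\omega|\le1/d}|\hat w|^2\gtrsim\mu^2/d$. This remains true after removing $|\omega|\le c_1\mu^2/d$ for a small constant $c_1$. On the remaining frequencies, $|\operatorname{Im}G|\gtrsim\mu^2$ and $\phi\ge1$. The positive term is therefore $\gtrsim h\mu^4d^{-2\gamma}$. Taking $h$ to be a small multiple of $\mu^4$ proves Item 1.

The kernel of $\Psi$ is $O(t^{\beta-1})$. So the norm of $\Psi w$ on $[k+d,k+2d)$ is at most a constant times $\sum_{d'\ge d}(d/d')^{1/2}q(d')d'^{-\gamma}$, summed over dyadic $d'$. Young's inequality gives Item 2. ∎

We write $\psi_j\in\ell^2$ for column $j$ of $\Psi$. It vanishes on coordinates below $j$. Each construction below uses finitely many vectors, and so lives in a finite-dimensional space.

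### 4.1 Time-invariant methods

**Proof of Theorem 1, Item 2.** We first build a function on which every convergent run accumulates a large surplus. We then spend that surplus on hiding delayed copies of the run.

Take $\gamma=\gamma_\delta$, so that $\sin\pi\beta=\delta$. For a large integer $n$, put $B=n^\gamma$. Let $e'_0,\dots,e'_n$ be additional orthonormal vectors, and set $v_0=e_0'$ and $v_j=B(\psi_j+e_j')$ for $1\le j\le n$. Define
$$\Phi(x)=\max_w\Big\{\sum_jw_j\big(\langle v_j,x\rangle-Bj\big)-\tfrac12\Big\|\sum_jw_jv_j\Big\|^2\Big\},$$
where $w$ ranges over probability vectors on $\{0,\dots,n\}$. This function is convex and $1$-smooth, and $\nabla\Phi=\sum_jw_jv_j$ at a maximizer. Also $\Phi(0)\le0$ and $\|\nabla\Phi(0)\|\le1$.

Let $\mathcal V_k$ be spanned by $e_0',\dots,e_k'$ and coordinates $1,\dots,k$ of $\ell^2$. Take $x\in\mathcal V_k$ with $k<n$. Let $k'$ be the larger of $k$ and the last index in the support of $w$, and let $w_+=(w_1,\dots,w_n)$. By Lemma 9 and homogeneity, the surplus of $\nabla\Phi(x)$ relative to $\mathcal V_{k'}$ is at least a constant times
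$$w_0^2+(1-w_0)^2+B^2\|w_+\|^2.$$

Suppose $d=k'-k-1>0$. Optimality of $w$ gives $\langle v_{k+1}-v_{k'},\nabla\Phi(x)\rangle\ge Bd$. The symbol of $I+\Psi^{\mathsf T}\Psi$ is $O(1/|\omega|)$, and $\int\sin^2(d\omega/2)\,\omega^{-2}d\omega\lesssim d$. The inner product is therefore $O(B^2\sqrt d\,\|w_+\|)$, which shows $B^2\|w_+\|^2\gtrsim d$. In all cases, the surplus is $\gtrsim1+k'-k$.

Putting all the weight on index $n$ shows that $\langle\nabla\Phi(x),x\rangle\ge\Phi(x)-\Phi(0)\ge-O(Bn)$. Let $f=\Phi+\frac m2\|x\|^2$, with $m$ a small multiple of $1/(Bn)$. The surplus of $\nabla f(x)$ is then still $\gtrsim1+k'-k$, and $f$ has condition ratio $O(n^{1+\gamma})$.

Run the method on $f$, starting with $k=0$. Reply with the projection onto $\mathcal V_{k'}$ and replace $k$ by $k'$. Once $k=n$, reply exactly. The iterates stay in the revealed subspace because the method is linear. The gradient is bounded away from zero while $k<n$, so a convergent method reaches $k=n$ at some time $t_0$. The surpluses $\sigma_t$ are nonnegative, are positive for $t\le t_0$, and satisfy $\sum_{t\le t_0}\sigma_t\ge c_2n$.

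Define $\tilde\rho$ by $1/(1-\tilde\rho^2)=c_2n$. Form the direct sum of copies $i=0,\dots,S$ of $f$, with strengths $\tilde\rho^{2i}$. In copy $i$, reply zero before time $i$, and afterwards replay the scaled run above. Linearity and time invariance ensure that the method reproduces that run, delayed by $i$ steps.

At a time $t$ with $t_0\le t\le S$, the total surplus is at least
$$\tilde\rho^{2t}\Big(\sum_{t'\le t_0}\sigma_{t'}-\frac1{1-\tilde\rho^2}\Big)\ge0.$$
For $t<t_0$, we make it nonnegative by increasing the strength of copy $0$ by a factor independent of $S$. For $t>S$, no copy is hidden. Thus (1) always holds.

At time $S$ the last copy has not moved, so the gradient has norm $\gtrsim\tilde\rho^S$. The initial distance is bounded independently of $S$. Hence $\rho\ge\tilde\rho$, and $1/(1-\rho)\ge c_2n$. Choosing $n\asymp\kappa^{p_{\rm TI}}$ completes the proof. ∎

### 4.2 Arbitrary deterministic methods

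An *obstacle* of length $N$ and height $h$ consists of a convex, $1$-smooth function $\Phi\ge0$ and subspaces $0=\mathcal V_0\subset\dots\subset\mathcal V_N$ such that:

- $\Phi(0)\le h$, and $\|\nabla\Phi\|^2\le h$ everywhere;
- for $x\in\mathcal V_t$ and $t<N$, the surplus of $\nabla\Phi(x)$ relative to $\mathcal V_{t+1}$ is at least one.

We take $\mathcal V_t=0$ for $t<0$, and the whole space for $t>N$.

**Lemma 10.** *There are $\alpha\in(1,1+2\gamma_\delta)$ and $K$ such that every length $N$ has an obstacle of height $KN^\alpha$.*

*Proof.* We will choose a small $\mu_0<\frac12$, then a small $\eta$, then a large power of two $M$, and finally $K$. Implied constants are independent of these four choices. Set
$$\gamma=\gamma_\delta-\eta,\qquad\beta=\tfrac12-\gamma,\qquad\alpha=1+2\gamma+\eta.$$

Every length has an obstacle of some height: take a direct sum of shifted one-dimensional Huber functions with rapidly decreasing strengths. This settles $N<M$ for large $K$. For $N\ge M$ we use induction. Divide time into $M$ blocks of $n=\lceil N/M\rceil$ steps.

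*Construction.* Let $B^2=C_2M^{2\gamma}$, where $C_2$ and $C_3$ below are large constants. We place copies $\Phi_o$ of shorter obstacles in mutually orthogonal spaces. Each has a starting block $j_o\in\{1,\dots,M\}$ and a threshold $\mu_o$. There are two kinds.

- For each $j$, there is a copy starting at $j$, with length $n$, threshold $1$ and strength $C_3B^2/\eta$.
- For each dyadic $d\le M/16$, each $j\equiv1\pmod d$, and each dyadic $\mu\in[1/M,\mu_0]$, there is a copy starting at $j$, with length $2dn$, threshold $\mu$ and strength $C_3B^2\eta\mu^2d^{-2\gamma}$.

Let $h_o$ be the height of copy $o$ after scaling. Put
$$\lambda=B^2M\|\psi_1\|^2,\qquad\lambda_j=2\lambda+3\sum_{o:\,j_o=j}h_o/\mu_o.$$
For a probability vector $w$ on $\{1,\dots,M+1\}$, let $q_j=\sum_{i\ge j}w_i$. Define
$$\Phi(x)=\max_{w,p}\Big\{B\sum_{j\le M}w_j\langle\psi_j,x_0\rangle+\sum_o\big[p_o(\Phi_o(x_o)+2h_o)-h_op_o^2\big]+\sum_{j=1}^{M+1}\lambda_j(1-q_j)+\tfrac\lambda2(1-\|w\|^2)\Big\},$$
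subject to $0\le p_o\le\min(1,q_{j_o}/\mu_o)$.

This function is convex. It is nonnegative, as one sees by taking $w_{M+1}=1$ and $p=0$. At the maximizer each $p_o$ equals its upper bound, and the gradient has blocks $B\sum_{j\le M}w_j\psi_j$ and $p_o\nabla\Phi_o$.

The objective is strongly concave, with modulus $\lambda$ in $w$ and $2h_o$ in $p_o$. Since $\|\nabla\Phi_o\|^2\le h_o$, the curvature of $\Phi$ is at most $1$ in $x_0$ and $1+\frac12$ in the other blocks. Replacing $\Phi$ by $2\Phi(x/2)$ will make it $1$-smooth, keep its surpluses, and at most double its height.

Let $\mathcal V_t$ be the direct sum of coordinates $1,\dots,\lfloor t/n\rfloor$ of $x_0$ and the subspaces $\mathcal V^o_{t-(j_o-1)n}$.

*Surplus.* Take $x\in\mathcal V_t$ with $(k-1)n\le t<kn$. Then $\langle\psi_j,x_0\rangle=0$ for $j\ge k$, and $x_o=0$ whenever $j_o>k$. Move all weight beyond $k$ to index $k$, and set $p_o=0$ for $j_o>k$. By the choice of $\lambda_j$, this raises the objective by at least $\lambda q_{k+1}$. Hence $q_{k+1}=0$ at the maximizer.

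Copies that have not started thus contribute no gradient. Finished copies have nonnegative surplus. A running copy has surplus at least $p_o^2$ times its strength.

Let $w^\circ$ be $w$ restricted to $j<k$. Put $z=P_{\ge k}\Psi w^\circ$ and $\sigma=\sin^2(\pi\beta)\|\Psi w^\circ\|^2-\|z\|^2\ge0$. We have $\sin\pi\beta=\delta+O(\eta)$ and $\|z+w_k\psi_k\|^2\le(1+\eta)\|z\|^2+O(w_k^2/\eta)$. The surplus of the $x_0$ block is therefore at least
$$B^2\big(\tfrac12\sigma-C\eta\|z\|^2-Cw_k^2/\eta\big). \tag{12}$$
The copy of the first kind that starts at $k$ covers the last term. If $w_k\ge\frac12$, it also covers the middle term and leaves a surplus of at least one.

Suppose now that $w_k<\frac12$. Let $q(d)=\sum_{k-d\le j<k}w_j$, and let $d_*\le M$ be the least dyadic $d$ with $q(d)\ge\mu_0$. Applying Item 1 of Lemma 9 at the scales $d_*$ and $M$ gives
$$\sigma\gtrsim\mu_0^8d_*^{-2\gamma}+M^{-2\gamma}.$$
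Item 2 gives $\|z\|^2\lesssim\sum_dq(d)^2d^{-2\gamma}$. The terms with $d\ge d_*/8$ or $q(d)<1/M$ sum to $O(d_*^{-2\gamma})$. They are covered by $\sigma$ once $\eta$ is small compared with $\mu_0^8$.

For each remaining $d$, we have $k-d>1$, since otherwise $q(d)>\frac12$. So some copy of the second kind has $k-2d<j_o\le k-d$ and $q(d)/2<\mu_o\le q(d)$. This copy is running and has $p_o=1$. Its surplus covers the corresponding term of (12). What remains is $\gtrsim B^2M^{-2\gamma}$, which is at least one for large $C_2$.

*Height.* The height is $\lesssim M\lambda+\sum_oh_o/\mu_o$. By the induction hypothesis and $Mn\le2N$,
$$\sum_o\frac{h_o}{\mu_o}\lesssim KN^\alpha\Big(\frac{M^{-\eta}}\eta+\mu_0\eta\sum_{d\le M\text{ dyadic}}(d/M)^\eta\Big)\lesssim KN^\alpha\Big(\frac{M^{-\eta}}\eta+\mu_0\Big).$$
With the parameters chosen in the stated order, this contributes at most $KN^\alpha/2$ to the height. The term $M\lambda$ depends on neither $N$ nor $K$, so a large $K$ closes the induction. ∎

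**Proof of Theorem 1, Item 3.** Take an obstacle of length $N$ and height $h=KN^\alpha$, and put $m=1/(4h)$. Convexity gives $\langle\nabla\Phi(x),x\rangle\ge-h$. Adding $\frac m2\|x\|^2$ therefore leaves a surplus of at least $\frac12$ during the $N$ steps, and the condition ratio is at most $1+4h$.

Form the direct sum of copies $i=0,\dots,S$ with strengths $(4h)^{-i}$, and start revealing copy $i$ at time $iN$. While copy $i$ runs, the squared gradients of all later copies sum to at most $\frac13(4h)^{-i}$. Its surplus covers them, so projecting onto the revealed subspace satisfies (1).

To handle an arbitrary deterministic method, embed this space in a larger one as in [15], with the term $\frac m2\|x\|^2$ defined on the whole space and reported exactly. When a direction is revealed, choose its image orthogonal to all earlier images and to all queries made so far. Do the same for the remaining directions at time $SN$. Each query then projects into the subspace already revealed, and all replies are consistent with one function.

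At time $SN$, the last copy has not moved, so the gradient has norm at least $(4h)^{-S/2}$. The initial distance is bounded independently of $S$. Hence $\rho\ge(4h)^{-1/(2N)}$, and $1/(1-\rho)\ge2N/\log(4h)$. Choose $N\asymp\kappa^{1/\alpha}$. Any $p_-\in(p_{\rm Q},\,1/\alpha)$ will do. ∎

## References

[1] B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

[2] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[3] B. Van Scoy, R. A. Freeman, and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters* 2, 2018.

[4] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization* 26, 2016.

[5] S. Cyrus, B. Hu, B. Van Scoy, and L. Lessard. A robust accelerated optimization algorithm for strongly convex functions. *American Control Conference*, 2018.

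[6] O. Gannot. A frequency-domain analysis of inexact gradient methods. *Mathematical Programming* 194, 2022.

[7] N. Kornilov, M. Alkousa, E. Gorbunov, F. Stonyakin, P. Dvurechensky, and A. Gasnikov. Intermediate gradient methods with relative inexactness. *Journal of Optimization Theory and Applications* 207, 2025.

[8] A. Vasin, A. Tyurin, and A. Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863, 2026.

[9] A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

[10] A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

[11] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control* 6, 1968.

[12] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization* 23, 2013.

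[13] H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[14] P. P. Khargonekar, K. Poolla, and A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. *IEEE Transactions on Automatic Control* 30, 1985.

[15] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] W. Arveson. Interpolation problems in nest algebras. *Journal of Functional Analysis* 20, 1975.

[17] S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis* 30, 1978.

[18] G. H. Hardy. An inequality for Hausdorff means. *Journal of the London Mathematical Society* 18, 1943.
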